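# Sparse Spectral Norms of Symmetric Tensors: What Remains of Banach's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by regression with a symmetric tensor response, we compare two measures of noise. The sparse spectral norm tests an order-$m$ tensor against $m$ unrelated $s$-sparse unit vectors, whereas a symmetric fit sees only one sparse vector repeated $m$ times. Without sparsity the two measures coincide, by a theorem of Banach. With sparsity, we find their worst ratio exactly; it is $m^m/m!$ when $m$ divides $s$. We then let the repeated vector have $t>s$ nonzero entries. For $m\ge3$ and $s\ge10$, the constant one is recovered if and only if $t\ge m(s-1)+1$. For every fixed ratio $\kappa=t/s$, the loss remains exponential in $m$. Its base is $e/\sqrt\kappa$ up to a transition between $\kappa=6.17$ and $6.20$, and we determine it to within $0.15\%$ thereafter. Finally, we show that the growth of the symmetric norm with the sparsity level is governed asymptotically by a Chebyshev polynomial.

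# 1 Introduction

This article concerns the sparse spectral norm of a symmetric tensor. Our motivation is the sparse tensor response regression (STORE) of Sun and Li (2017), whose error bound measures the noise by

$$\eta(\mathcal E,s)=\sup\{|\mathcal E(u_1,\dots,u_m)|:\ \|u_j\|=1,\ \|u_j\|_0\le s\}.$$

For a symmetric response, STORE ties the $m$ factors of each component together. Its objective then meets the noise only through values of the form $\mathcal E(u,\dots,u)$. These are controlled by the *tied* norm

$$\bar\eta(\mathcal E,t)=\sup\{|\mathcal E(u,\dots,u)|:\ \|u\|=1,\ \|u\|_0\le t\}.$$

Banach (1938) proved that, on any Euclidean space, a symmetric multilinear form has the same supremum over tuples of unit vectors as over repeated unit vectors. The distinction between $\eta$ and $\bar\eta$ is thus created entirely by sparsity. We ask how large it can be, and how much additional sparsity budget removes it.

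## 1.1 Our results

Let $C_m(s,t)$ be the smallest constant such that

$$\eta(\mathcal E,s)\le C_m(s,t)\,\bar\eta(\mathcal E,t)\tag{1}$$

for all real symmetric tensors of order $m$, in all dimensions. The polynomial $x_1\cdots x_m$ shows that $C_m(s,t)=\infty$ for $t<m$. Banach's theorem gives $C_m(s,ms)=1$. Between these extremes we obtain three results.

- For $m\le t\le s$, we compute $C_m(s,t)$ exactly.
- For $m\geq3$ and $s\ge10$, we find the smallest $t$ with $C_m(s,t)=1$.
- For $t\sim\kappa s$, we find the exponential growth rate in $m$, exactly for $\kappa\le6.17$ and within a factor $1.0015$ otherwise.

The same tools show that multiplying the sparsity level by $\kappa$ increases $\bar\eta$ by a worst-case factor tending to $T_m(\sqrt\kappa)$, where $T_m$ is the Chebyshev polynomial.

## 1.2 Related works and our contributions

Three lines of research are relevant.

The first uses sparse spectral norms in tensor estimation (Sun et al., 2017; Sun and Li, 2017; Hao et al., 2020). It bounds such norms for random tensors, whereas our comparisons hold for every symmetric tensor.

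The second studies Banach's theorem and polarization. Carando and Rodríguez (2019) showed that a real symmetric form can attain its norm only at vectors spanning at most a plane. Our Lemma 1(c) is a quantitative statement of this kind. On a general normed space, Martin's inequality replaces Banach's constant one by $m^m/m!$, with equality for the product of coordinates on $\ell_1$ (see Dineen, 1999). Our first extremal example adapts that product. Martin's inequality does not give (1), because a polynomial bounded on sparse unit vectors can be exponentially larger on their convex hull. Our second example adapts the Chebyshev forms of Agrachev et al. (2020).

The third and closest line concerns restricted isometries, which correspond to $m=2$. For two vectors with disjoint supports and $t=s$, Cai and Zhang (2013a) obtained the constants $2$ for even $s$ and $2s/\sqrt{s^2-1}$ for odd $s\geq 3$. Cai and Zhang (2013b) proved that multiplying the sparsity by an integer $\kappa$ costs at most $2\kappa-1$, which is $T_2(\sqrt\kappa)$.

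To our knowledge, the sharp constants were not known for any $m\ge3$. The main difficulty is overlap between the supports. Sparsifying each vector separately and applying Banach's theorem gives $m^{m/2}$ when $m$ divides $s=t$. This is sharp for matrices, but superexponentially too large as $m$ grows. We introduce a sequential sparsification that handles all overlaps. For larger $t$, we construct sparse random vectors whose moments reproduce those of a given vector up to terms of lower degree.

## 1.3 Notations and structure

Throughout, $m\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_0$ counts nonzero entries. We write $\mathcal E(u_1,\dots,u_m)=\mathcal E\times_1u_1\cdots\times_mu_m$. An exponent denotes a repeated argument, as in $\mathcal E(u^m)$. The vector $u_A$ agrees with $u$ on $A$ and vanishes elsewhere. Padding a tensor with zeros changes neither norm, so the dimension may be taken as large as needed.

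Section 2 describes the regression model, and Section 3 states the theorems. All proofs are in the appendix.

# 2 Model

Consider the symmetric rank-one model with a scalar predictor,

$$\mathcal Y_i=x_i\,w\,\boldsymbol\beta^{\circ m}+\mathcal E_i,\qquad w>0,\quad\|\boldsymbol\beta\|=1,\quad\|\boldsymbol\beta\|_0\le s,$$

where the errors $\mathcal E_i$ are symmetric. Put $\mathcal Z=\sum_ix_i\mathcal E_i/\sum_ix_i^2$. A global least squares estimator $\widehat{\boldsymbol\beta}$ maximizes $|w\langle\boldsymbol\beta,u\rangle^m+\mathcal Z(u^m)|$ over $s$-sparse unit vectors $u$.

**Proposition 1.** *If $\bar\eta(\mathcal Z,s)\le w/4$, then $\min_\pm\|\widehat{\boldsymbol\beta}\pm\boldsymbol\beta\|\le4\sqrt2\,\bar\eta(\mathcal Z,s)/w$.*

The tied norm therefore controls this estimator, with an absolute constant and under any error distribution. The quantity $C_m(s,s)$ is the largest factor by which a bound in terms of $\eta$ can overstate that noise level.

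# 3 Theory

## 3.1 Main result

**Theorem 1.** *Let $m\le t\le s$, and write $t=qm+r$ with $0\le r<m$. Then*

$$C_m(s,t)=\frac{(ms)^{m/2}}{m!\,(q+1)^{r/2}\,q^{(m-r)/2}}.\tag{2}$$

*In particular, $C_m(s,s)=m^m/m!$ when $m$ divides $s$. The right side of (2) is a lower bound on $C_m(s,t)$ for every $t\ge m$.*

Equality holds for vectors with disjoint supports. The content of the upper bound is that no pattern of overlaps gives a larger ratio.

## 3.2 Enlarged sparsity

The union of $m$ supports has at most $ms$ elements. To keep Banach's constant, almost all of this budget is needed.

**Theorem 2.** *Let $m\ge3$ and $s\ge10$. Then $C_m(s,t)=1$ if and only if $t\ge m(s-1)+1$.*

Necessity holds for all $s\ge2$, and we have not optimized the number $10$. Matrices are an exception: Theorem 1 shows that they require $t\ge2s$.

Next we take $t$ proportional to $s$. For $\kappa\ge4$, put $y_\kappa=(1-\sqrt{1-4/\kappa})/2$. Let $\kappa_0=6.176\ldots$ solve $\log y_\kappa=2(y_\kappa-1)$, and let $\kappa_1=6.196\ldots$ be the larger root of $\kappa^2=e^2(\kappa-1)$. Define

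$$\gamma_-(\kappa)=\begin{cases}e/\sqrt\kappa,&\kappa\le\kappa_1,\\ \sqrt{\kappa/(\kappa-1)},&\kappa>\kappa_1,\end{cases}\qquad
\gamma_+(\kappa)=\begin{cases}e/\sqrt\kappa,&\kappa\le\kappa_0,\\ e^{y_\kappa}\sqrt{1-y_\kappa},&\kappa>\kappa_0.\end{cases}$$

**Theorem 3.** *For every $\kappa>0$,*

$$\gamma_-(\kappa)\le\liminf_{m\to\infty}\liminf_{s\to\infty}C_m(s,\lfloor\kappa s\rfloor)^{1/m}\le\limsup_{m\to\infty}\limsup_{s\to\infty}C_m(s,\lfloor\kappa s\rfloor)^{1/m}\le\gamma_+(\kappa).$$

*The bounds coincide for $\kappa\le\kappa_0$, and $\gamma_+/\gamma_-<1.0015$ for all $\kappa$. As $\kappa\to\infty$,*

$$\log\gamma_\pm(\kappa)=\frac1{2\kappa}+\frac1{4\kappa^2}+O(\kappa^{-3}).$$

If the formula $e/\sqrt\kappa$ persisted, the exponential loss would disappear at $\kappa=e^2$. Before that point it is overtaken by a second configuration, in which all $m$ vectors share one large coordinate and are otherwise disjointly supported. We do not determine the exact rate for $\kappa>\kappa_0$.

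## 3.3 Growth of the tied norm

Error analyses often compare a norm at two sparsity levels. For $\eta$, Lemma 2 below gives $\eta(\mathcal E,N)\le(N/s)^{m/2}\eta(\mathcal E,s)$ for $N\ge s$, with equality for the all-ones tensor. The tied norm follows a different law.

**Theorem 4.** *Fix $m$ and $\kappa>1$. As $s\to\infty$, the smallest constant $G$ such that $\bar\eta(\mathcal E,\lfloor\kappa s\rfloor)\le G\,\bar\eta(\mathcal E,s)$ for all symmetric $\mathcal E$ converges to $T_m(\sqrt\kappa)$.*

For $m\ge3$, the limit is not an upper bound at every $s$. With $s=m$ and $\kappa\to\infty$, the elementary symmetric polynomial of degree $m$ gives a ratio of at least $(1-o(1))\kappa^{m/2}m^m/m!$, whereas $T_m(\sqrt\kappa)\sim2^{m-1}\kappa^{m/2}$.

Table 1: Sharp constants at small orders.

| Comparison | $m=2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|
| $\eta$ against $\bar\eta$, with $m\mid s$ | 2 | 4.5 | 10.67 | 26.04 | 64.8 |
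| Doubling $s$ in $\eta$ | 2 | 2.83 | 4 | 5.66 | 8 |
| Doubling $s$ in $\bar\eta$, as $s\to\infty$ | 3 | 7.07 | 17 | 41.01 | 99 |

# Appendix

Section A1 states the auxiliary lemmas, Section A2 proves the theorems, and Section A3 supplies the remaining proofs.

## A1 Auxiliary lemmas

Below, $\epsilon_1,\epsilon_2,\ldots$ are signs, taken independent and uniform when averaged. Lemmas 1(a), 1(b) and 2 are standard.

**Lemma 1.** *Let $\bar\eta(\mathcal E,t)\le1$, and let $w_1,\dots,w_m$ be supported in a common set of size $t$. Then $|\mathcal E(w_1,\dots,w_m)|$ is at most:*

*(a) $\mathbb E\|\sum_j\epsilon_jw_j\|^m/m!$;*

*(b) $(k^{k/2}/k!)\prod_j\|w_j\|$, if $k\ge1$ of the vectors are pairwise orthogonal;*

*(c) $b\|w_1\|+(1-b)|\langle w_1,w_2\rangle|$ with $b=\sqrt3/2$, if $m\ge3$, the vectors $w_2,\dots,w_m$ have norm one, and $w_3\perp w_1,w_2$.*

**Lemma 2.** *Let $v$ be supported in a set $S$ of size $N$, and let $1\le n\le N$. There is a random $n$-sparse vector $\tilde v$, supported in the support of $v$, with $\mathbb E\tilde v=v$ and $\|\tilde v\|\le\sqrt{N/n}\,\|v\|$ always.*

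**Lemma 3** (Bonami, 1970). *For real $p\ge2$ and vectors $y,g$,*

$$(\mathbb E\|y+\epsilon_1 g\|^p)^{2/p}\le\|y\|^2+(p-1)\|g\|^2.$$

The next two lemmas let us test a polynomial on sparse random vectors with prescribed moments.

**Lemma 4.** *Let $0<\delta\le1$. Let $h$ be positive and continuous on a compact interval $\Theta$, with $\theta^2<\delta(\theta^2+h(\theta))$ there. There are constants $L$ and $M_1=0$, $M_2=1$, $M_3,\dots,M_m$ such that, for each $\theta\in\Theta$, some random variable $\xi$ satisfies*

$$\mathbb P(\xi\ne0)\le\delta,\qquad|\xi|\le L,\qquad\mathbb E\xi^l=\theta^l+M_lh(\theta)\quad(1\le l\le m).$$

**Lemma 5.** *Fix $m$, $L\ge1$ and $\nu>0$, and let $\bar\eta(\mathcal E,t)\le1$. Let $X$ have independent coordinates, with $\mathbb E\|X\|^2\le1$ and $\mathbb E\|X\|_0\le(1-\nu)t$. Suppose that always $\|X\|\le L$ and $\|X\|_0\le Lt$, and that each nonconstant coordinate is bounded by $Lt^{-1/4}$. Then $\mathbb E|\mathcal E(X^m)|\le1+o(1)$ as $t\to\infty$, uniformly in $\mathcal E$ and $X$.*

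For $0\le k\le n$, define $\Gamma_{n,k}>0$ by

$$\Gamma_{n,k}^2=4^k\binom{n+k+1}{2k+1}\Big/\binom{2k}{k}.$$

This constant appears once in a numerator and once in a denominator below. The two occurrences cancel in the proof of Theorem 3.

**Lemma 6.** *(a) Let $\phi(\zeta,\omega)$ be a homogeneous polynomial of degree $n$ that is divisible by $\omega^k$. Its coefficient of $\zeta^{n-k}\omega^k$ has absolute value at most $\Gamma_{n,k}\max_{\zeta^2+\omega^2=1}|\phi|$.*

*(b) There is a function $W_{n,k}$ on $\{\pm1\}^n$ such that $\sum_\epsilon W_{n,k}(\epsilon)\prod_{j\in J}\epsilon_j$ equals $0$ for $|J|<k$ and $1$ for $|J|=k$, and*

$$\sum_\epsilon|W_{n,k}(\epsilon)|\le\sqrt{n+1}\binom nk\Big/\Gamma_{n,k}.$$

The last lemma provides the second extremal configuration.

**Lemma 7.** *Let $t\ge s\ge2$, $\lambda=(s-1)/(t-1)$ and $0<\beta\le2^{-1/2}$. Then*

$$C_m(s,t)\ge\frac12\sum_\pm\Big(\sqrt{1-\beta^2+\lambda\beta^2}\pm\beta\sqrt\lambda\Big)^m.$$

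## A2 Proofs of the theorems

### A2.1 Proof of Theorem 1

Put $t_j=q+1$ for $j\le r$ and $t_j=q$ for $r<j\le m$.

**Lower bound.** Let $v_1,\dots,v_m$ be the normalized indicators of disjoint sets of size $s$. Define $\mathcal E$ by $\mathcal E(x^m)=\prod_j\langle v_j,x\rangle$, so that $\mathcal E(v_1,\dots,v_m)=1/m!$. Suppose a $t$-sparse unit vector $x$ has $n_j$ nonzero entries and norm $a_j$ on the $j$th set. Then

$$|\mathcal E(x^m)|\le\prod_ja_j\sqrt{n_j/s}\le m^{-m/2}\prod_j\sqrt{t_j/s}.$$

This proves the lower bound for every $t\ge m$.

For the upper bound, let $\bar\eta(\mathcal E,t)\le1$, let $u_1,\dots,u_m$ be $s$-sparse unit vectors, and put $\lambda_j=\sqrt{t_j/s}$.

**Step 1: sequential sparsification.** Start with $A_0=\emptyset$. At stage $j$, set $g_j=\lambda_j(u_j)_{A_{j-1}}$. Apply Lemma 2 to $\lambda_ju_j-g_j$ to draw a $t_j$-sparse vector $f_j$, and set $A_j=A_{j-1}\cup\operatorname{supp}f_j$. Coordinates already selected are thus reused without sampling. With $\alpha_j=\|(u_j)_{A_{j-1}}\|$,

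$$\|g_j\|=\lambda_j\alpha_j,\qquad\|f_j\|^2\le1-\alpha_j^2.$$

Given the earlier stages, $w_j=g_j+f_j$ has mean $\lambda_ju_j$. Hence

$$\mathbb E\,\mathcal E(w_1,\dots,w_m)=\mathcal E(u_1,\dots,u_m)\prod_j\lambda_j.$$

Fix an outcome, and put $Y_j=\sum_{i\le j}\epsilon_iw_i$ and $Z_j=\|Y_j\|^2$. Since $|A_m|\le t$, Lemma 1(a) reduces the theorem to the following bound, where the expectation is now over the signs:

$$\mathbb EZ_m^{m/2}\le m^{m/2}.\tag{A1}$$

**Step 2: a moment recursion.** The support of $f_j$ is disjoint from those of $Y_{j-1}$ and $g_j$, so

$$Z_j=\|Y_{j-1}+\epsilon_jg_j\|^2+\|f_j\|^2.$$

Suppose $p\ge2$ and $(p-1)\lambda_j^2\le1$. Lemma 3 and Minkowski's inequality give

$$(\mathbb E_{\epsilon_j}Z_j^{p/2})^{2/p}\le Z_{j-1}+(p-1)\lambda_j^2\alpha_j^2+1-\alpha_j^2\le Z_{j-1}+1.\tag{A2}$$

For $j>r$ we may take $p=m$, because $mq\le s$. Iterating (A2) with Minkowski's inequality yields

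$$\mathbb EZ_m^{m/2}\le\mathbb E(Z_r+m-r)^{m/2}.\tag{A3}$$

This proves (A1) when $r=0$.

**Step 3: the larger blocks.** Let $r\ge1$, and take $p=1+s/(q+1)$. Since $(qm+r)/(q+1)$ increases with $q\geq1$, we have $p\ge1+(m+r)/2$. Applying (A2) for $j\le r$ gives $\mathbb EZ_r^{p/2}\le r^{p/2}$. Moreover $r\lambda_1^2\le1$, so with $a=\sum_{j\le r}\alpha_j^2$,

$$\sqrt{Z_r}\le\sqrt{r-a}+\lambda_1\sqrt{ra}\le\sqrt{r(1+r\lambda_1^2)}\le\sqrt{2r}.$$

Consider $F(v)=(v^{2/p}+m-r)^{m/2}$. With $z=v^{2/p}$, its derivative is $(m/p)(z+m-r)^{m/2-1}z^{1-p/2}$. This is nonincreasing for $0<z\le2r$, because

$$\frac{(m-2)z}{z+m-r}\le\frac{2r(m-2)}{m+r}\le\frac{m+r-2}{2}\le p-2.$$

Thus $F$ is increasing and concave on $[0,(2r)^{p/2}]$. By Jensen's inequality, the right side of (A3) is at most $F(r^{p/2})=m^{m/2}$. $\square$

### A2.2 Proof of Theorem 2

**Necessity.** By monotonicity it suffices to take $t=m(s-1)$. Then $\lambda>1/m$ in Lemma 7. The lower bound there equals $1+\frac m2(m\lambda-1)\beta^2+O(\beta^4)$, which exceeds one for small $\beta$.

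**Sufficiency.** The polynomial $x_1^m$ shows that $C_m(s,t)\ge1$. Let $t=m(s-1)+1$ and $\bar\eta(\mathcal E,t)\le1$. Let each $u_j$ be a unit vector supported in a set $S_j$ of size $s$, and put

$$c=\Big|\bigcup_jS_j\Big|-m(s-1).$$

If $c\le1$, Banach's theorem applies. Otherwise we must remove $c-1$ coordinates from the union.

Form the bipartite graph that joins each index $j$ to the coordinates in $S_j$. It has $c$ more vertices than edges, so at least $c$ of its components are trees. Call a coordinate *private* if it lies in only one $S_j$. Each tree component contains an index with at least $s-1$ private coordinates. Indeed, deleting the private coordinates leaves a tree, which has a vertex of degree at most one, and that vertex must be an index.

Choose such an index in each of $c$ tree components. To *thin* a chosen vector $u_j$, apply Lemma 2 to its restriction to $s-1$ private coordinates, with $n=s-2$. This preserves the mean and removes one coordinate from the union. If the restriction has norm $\beta$, the thinned vector has squared norm at most $1+\beta^2/8$.

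Suppose $c\ge3$. Thin $c-1$ of the chosen vectors independently. All $c$ remain pairwise orthogonal, so Lemma 1(b) gives

$$|\mathcal E(u_1,\dots,u_m)|\le\frac{c^{c/2}}{c!}\Big(\frac98\Big)^{(c-1)/2}.$$

The right side equals $9\sqrt3/16<1$ at $c=3$, and its successive ratios are at most $\sqrt{9e/32}<1$.

Suppose $c=2$. Any third index lies outside the component of at least one chosen index. We may therefore relabel so that $1$ and $3$ are the chosen indices and $S_3$ is disjoint from $S_1\cup S_2$. Thin $u_1$. Its inner product with $u_2$ is then at most $\sqrt{1-\beta^2}$ in absolute value. Lemma 1(c) gives

$$|\mathcal E(u_1,\dots,u_m)|\le b\sqrt{1+\beta^2/8}+(1-b)\sqrt{1-\beta^2}\le1+\frac{9b-8}{16}\beta^2\le1.\qquad\square$$

### A2.3 Proof of Theorem 3

**Lower bound.** As $s\to\infty$, the right side of (2) tends to $\kappa^{-m/2}m^m/m!$, which gives the rate $e/\sqrt\kappa$. For $\kappa>3$, take $\beta^2=\lambda/(1-\lambda)$ in Lemma 7. This gives $C_m(s,t)\ge\frac12(1-\lambda)^{-m/2}$, where $\lambda\to1/\kappa$.

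For the upper bound, fix $0<\tau<1$, and put

$$\sigma=\kappa/(1+\tau)^2,\qquad D=\lceil\kappa/\tau\rceil.$$

We first fix $m$ and let $s\to\infty$. Let $\bar\eta(\mathcal E,\lfloor\kappa s\rfloor)\le1$, and let $u_1,\dots,u_m$ be $s$-sparse unit vectors. All estimates are uniform in these data.

**Step 1: heavy coordinates.** Let $n_i$ be the number of $j$ with $u_j(i)\ne0$, and put $\delta_i=\kappa n_i/((1+\tau)m)$. Let $H$ consist of the coordinates with $\delta_i\ge1$ or $\max_j|u_j(i)|>s^{-1/4}$, enlarged to size $D$ if necessary. Then

$$|H|+\sum_{i\notin H}\delta_i\le\frac{\kappa s}{1+\tau}+m\sqrt s+D.\tag{A4}$$

Write $u_j=h_j+v_j$ with $h_j=(u_j)_H$. Let $V\subset\mathbb R^H$ be spanned by $D$ leading eigenvectors of $\sum_jh_jh_j^\top$. Let $P$ be the orthogonal projection onto $V$, and put $r_j=h_j-Ph_j$. Since that matrix has trace at most $m$, all real $b_j$ satisfy

$$\Big\|\sum_jb_jr_j\Big\|^2\le\frac mD\sum_jb_j^2\le\frac{m\tau}\sigma\sum_jb_j^2.\tag{A5}$$

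**Step 2: reduction to finitely many classes.** Round each $Ph_j$, independently and without bias, to a vertex $c_j$ of its cell in a cubic grid of mesh $\tau/\sqrt D$ in $V$. Then $\|c_j-Ph_j\|\le\tau$. Put $p_j=r_j+v_j$. By multilinearity, it suffices to bound $\mathcal E(c_1+p_1,\dots,c_m+p_m)$ for every outcome.

The $c_j$ take at most $R$ values, where $R$ depends only on $\kappa$ and $\tau$. Group the indices by value into classes $I_\rho$ of sizes $m_\rho\geq1$. Let $\alpha_\rho$ be the common norm of the $c_j$ in $I_\rho$, and define $\beta_\rho>0$ by

$$\beta_\rho^2=1+4\tau-\alpha_\rho^2\ge\tau+\|v_j\|^2\qquad(j\in I_\rho).\tag{A6}$$

Expand over the set $J$ of indices at which $p_j$ is chosen. Group the sets by their *type* $(k_\rho)$, where $k_\rho=|J\cap I_\rho|$. There are at most $(m+1)^R$ types.

Fix a type, and put $k=\sum_\rho k_\rho$ and $y_\rho=k_\rho/m_\rho$. The multiset $\{c_j:j\notin J\}$ is the same for all $J$ of this type. By Banach's theorem on $V$, the total contribution $\Sigma$ of the type satisfies

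$$|\Sigma|\le|B|\prod_\rho\alpha_\rho^{m_\rho-k_\rho},\qquad B=\sum_{J\text{ of this type}}\mathcal E\big(z^{m-k},(p_j)_{j\in J}\big),\tag{A7}$$

for some unit vector $z\in V$. If $k=0$, then $|B|\le1$ for large $s$ by (A4), and the bound (A9) below holds. Assume $k\ge1$.

**Step 3: a sparse test vector.** For $j\in I_\rho$, set

$$\lambda_j=\lambda_\rho=\Big(\frac{\sigma y_\rho}{km\beta_\rho^2}\Big)^{1/2}.$$

Fix $\epsilon\in\{\pm1\}^m$, and put $\mu=\sum_j\epsilon_j\lambda_jp_j$. We construct a random vector $X_\epsilon$ with independent coordinates, equal to $\mu$ on $H$.

For $i\notin H$, let $a_i=(n_i\sum_j\lambda_j^2v_j(i)^2)^{1/2}$, so that $|\mu_i|\le a_i$. If $a_i=0$, set $X_\epsilon(i)=0$. Otherwise set $X_\epsilon(i)=a_i\xi_i$, where $\xi_i$ comes from Lemma 4 with

$$\delta=\delta_i,\qquad\Theta=[-1,1],\qquad h\equiv(1+\tau)/\delta_i-1,\qquad\theta=\mu_i/a_i.$$

The hypothesis of that lemma reads $(1-\delta_i)\theta^2<1-\delta_i+\tau$, and it holds.

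For $i\notin H$, the $l$th moment of $X_\epsilon(i)$ is $\mu_i^l$ plus a term independent of $\epsilon$, and this term vanishes for $l=1$. Therefore, for $l\le m$,

$$\mathbb EX_\epsilon^{\otimes l}=\mu^{\otimes l}+(\text{a polynomial in }\epsilon\text{ of degree less than }l).\tag{A8}$$

Also $\mathbb E\xi_i^2\le(1+\tau)/\delta_i$. Together with (A5) and (A6), this gives

$$\mathbb E\|X_\epsilon\|^2\le\frac m\sigma\sum_j\lambda_j^2(\tau+\|v_j\|^2)\le1.$$

The $\delta_i$ take at most $m$ positive values, so the $\xi_i$ are bounded uniformly in $s$. Hence $\|X_\epsilon\|=O(1)$, $\|X_\epsilon\|_0=O(s)$, and the random coordinates are $O(s^{-1/4})$. Finally, $X_\epsilon\perp z$. By (A4) and Lemma 5, uniformly on $\zeta^2+\omega^2=1$,

$$\mathbb E\big|\mathcal E\big((\zeta z+\omega X_\epsilon)^m\big)\big|\le1+o(1).$$

**Step 4: extracting the coefficient.** Using Lemma 6(b), put $W(\epsilon)=\prod_\rho W_{m_\rho,k_\rho}(\epsilon_{I_\rho})$ and

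$$\phi(\zeta,\omega)=\sum_\epsilon W(\epsilon)\,\mathbb E\,\mathcal E\big((\zeta z+\omega X_\epsilon)^m\big).$$

For $|J|\le k$, the sum $\sum_\epsilon W(\epsilon)\prod_{j\in J}\epsilon_j$ is one if $J$ has the given type and zero otherwise. By (A8), $\phi$ is divisible by $\omega^k$, and its coefficient of $\zeta^{m-k}\omega^k$ is

$$\frac{m!}{(m-k)!}\,B\prod_\rho\lambda_\rho^{k_\rho},$$

with the convention $0^0=1$. Both parts of Lemma 6 and (A7) now give

$$\Sigma^2\le(1+o(1))\Big(\frac{(m-k)!}{m!}\Big)^2\Big(\frac{km}\sigma\Big)^k\Gamma_{m,k}^2\prod_\rho\frac{(m_\rho+1)\binom{m_\rho}{k_\rho}^2\alpha_\rho^{2(m_\rho-k_\rho)}\beta_\rho^{2k_\rho}}{y_\rho^{k_\rho}\,\Gamma_{m_\rho,k_\rho}^2}.$$

By the binomial theorem,

$$\binom{m_\rho}{k_\rho}\alpha_\rho^{2(m_\rho-k_\rho)}\beta_\rho^{2k_\rho}\le(1+4\tau)^{m_\rho}.$$

By Stirling's formula, uniformly in $0\le l\le n$,

$$\log\frac{\binom nl}{(l/n)^l\,\Gamma_{n,l}^2}=n\psi(l/n)+O(\log(n+1)),\qquad\psi(y)=2y\log2-(1+y)\log(1+y).$$

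Since $\psi$ is concave, $\sum_\rho m_\rho\psi(y_\rho)\le m\psi(k/m)$. Applying the last display again with $(n,l)=(m,k)$ cancels $\Gamma_{m,k}^2$. For large $s$ we obtain

$$\Sigma^2\le m^{O(R)}(1+4\tau)^m\,\frac{(m-k)!}{m!\,k!}\Big(\frac{m^2}\sigma\Big)^k.\tag{A9}$$

**Step 5: optimization.** Sum over the types. Let $s\to\infty$, then $m\to\infty$, and then $\tau\to0$. By (A9) and Stirling's formula, the upper limit in the theorem is at most $\exp(\frac12\max_{[0,1]}f)$, where

$$f(y)=2y+(1-y)\log(1-y)-y\log(\kappa y).$$

We have $f'(y)=-\log(\kappa y(1-y))$. For $\kappa\le4$, the maximum is $f(1)=2-\log\kappa$. For $\kappa>4$, the only other local maximum is $f(y_\kappa)=2y_\kappa+\log(1-y_\kappa)$. The difference

$$f(y_\kappa)-f(1)=2y_\kappa-2-\log y_\kappa$$

increases with $\kappa$ and vanishes at $\kappa_0$. This proves the bound $\gamma_+$.

For $\kappa>\kappa_0$, put $y=y_\kappa<0.204$. Since $1-1/\kappa=(1+y^3)/(1+y)$,

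$$2\log\frac{\gamma_+}{\gamma_-}\le2y-\log\frac{1+y}{1-y}+\log(1+y^3)\le\frac{y^3}3.$$

This gives both the ratio $1.0015$ and the stated expansion. $\square$

### A2.4 Proof of Theorem 4

**Lower bound.** Put $N=\lfloor\kappa s\rfloor$ and $a=s^{-1/2}(1,\dots,1)\in\mathbb R^N$. By the parity of $T_m$, the expression

$$\mathcal T_a(x^m)=\|x\|^m\,T_m\big(\langle a,x\rangle/\|x\|\big)\tag{A10}$$

is a homogeneous polynomial, and so defines a symmetric tensor. It is bounded by one on $s$-sparse unit vectors and equals $T_m(\sqrt{N/s})$ at $a/\|a\|$.

**Upper bound.** Fix $\theta_0>0$ and $\delta$ with $\theta_0^2<\delta<1/\kappa$. Let $\bar\eta(\mathcal E,s)\le1$, and let $x$ be an $N$-sparse unit vector. For $|\theta|\le\theta_0$, define $X_i=\theta x_i$ on the at most $\sqrt s$ coordinates with $|x_i|>s^{-1/4}$. Elsewhere put $X_i=x_i\xi_i$, with independent $\xi_i$ from Lemma 4 and $h(\theta)=1-\theta^2$.

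Each moment $\mathbb EX_i^l$ is a polynomial in $\theta$ of degree at most $l$, whose value at $\theta=1$ is $x_i^l$. Hence $\mathbb E\,\mathcal E(X^m)$ agrees on $[-\theta_0,\theta_0]$ with a polynomial $\phi$ of degree at most $m$, and $\phi(1)=\mathcal E(x^m)$.

Since $\mathbb E\|X\|^2\le1$ and $\mathbb E\|X\|_0\le\delta\kappa s+\sqrt s$, Lemma 5 gives $|\phi|\le1+o(1)$ on that interval. Chebyshev's extremal inequality yields $|\phi(1)|\le(1+o(1))T_m(1/\theta_0)$. Let $s\to\infty$ and then $\theta_0\to\kappa^{-1/2}$. $\square$

## A3 Proofs of the lemmas and the proposition

### A3.1 Proof of Lemma 1

For $y=\sum_{j\le k}\epsilon_jw_j$, sign averaging gives

$$k!\,\mathcal E(w_1,\dots,w_m)=\mathbb E\big[\epsilon_1\cdots\epsilon_k\,\mathcal E(y^k,w_{k+1},\dots,w_m)\big].$$

Taking $k=m$ proves (a). For (b), normalize the vectors, put the orthogonal ones first, and apply Banach's theorem on the common support with $\|y\|=\sqrt k$.

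For (c), we may assume $\|w_1\|=1$ and $\langle w_1,w_2\rangle=\cos2\theta\in[0,1)$; the collinear case is Banach's theorem. Write $w_{1,2}=p\cos\theta\pm q\sin\theta$ with orthonormal $p,q$ in their span. For $F=\mathcal E(\cdot,\cdot,w_3,\dots,w_m)$,

$$F(w_1,w_2)=\cos2\theta\,F(p,p)+\sin^2\theta\,F(p+q,p-q).$$

By (b), $|F(p,p)|\le1$ and $|F(p+q,p-q)|\le2b$. The total is at most $\cos2\theta+b(1-\cos2\theta)$. $\square$

### A3.2 Proofs of Lemmas 2 and 3

For Lemma 2, assume $v\ne0$. Let $\ell$ be $N/n$ times the average of $\|v_I\|$ over the $n$-subsets $I$ of $S$. By Jensen's inequality, $\ell\le\sqrt{N/n}\,\|v\|$. Draw $I$ with probability proportional to $\|v_I\|$, and take $\tilde v=\ell v_I/\|v_I\|$.

The scalar case of Lemma 3 is Bonami's two-point inequality. For fixed norms, $\mathbb E\|y+\epsilon_1g\|^p$ is even and convex in $\langle y,g\rangle$. It is therefore largest for collinear vectors, which is the scalar case. $\square$

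### A3.3 Proof of Lemma 4

Put $\nu_0=\delta$ and $\nu_l=\theta^l+M_lh(\theta)$ for $1\le l\le2m+1$, with $M_l=0$ for odd $l$. Let $\Delta_l=\det(\nu_{i+j})_{0\le i,j\le l}$. By hypothesis, $\Delta_0$ and $\Delta_1$ are positive on $\Theta$.

The difference $\Delta_l-\nu_{2l}\Delta_{l-1}$ involves only earlier moments. By compactness, we can successively choose $M_4,\dots,M_{2m}$ so that $\Delta_2,\dots,\Delta_m$ are positive on $\Theta$.

Gauss quadrature for this positive definite moment sequence gives a positive measure with $m+1$ atoms and moments $\nu_0,\dots,\nu_{2m+1}$. The atoms are the zeros of a monic orthogonal polynomial whose coefficients are continuous in $\theta$, so they are uniformly bounded. Adding mass $1-\delta$ at zero gives the law of $\xi$. $\square$

### A3.4 Proof of Lemma 5

Independence gives $\operatorname{var}\|X\|^2\le L^2t^{-1/2}$ and $\operatorname{var}\|X\|_0\le t$. With probability $1-o(1)$, therefore, $X$ is $t$-sparse and $\|X\|^2\le1+t^{-1/8}$. On the remaining event, Theorem 1 with $s=\lceil Lt\rceil$ bounds $|\mathcal E(X^m)|$ by a constant depending only on $m$ and $L$. $\square$

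### A3.5 Proof of Lemma 6

In $\ell_2(\{0,\dots,n\})$, let $\pi$ be the component of $l\mapsto\binom lk$ orthogonal to all polynomials of degree less than $k$. The discrete Chebyshev polynomial of degree $k$ has leading coefficient $\binom{2k}k$ and squared norm $(n+k+1)!/((2k+1)(n-k)!)$; see Szegő (1975, Section 2.8). Hence $2^k\|\pi\|=\Gamma_{n,k}$.

For (a), write $\phi(\cos\theta,\sin\theta)=e^{-\mathrm in\theta}Q(e^{2\mathrm i\theta})$, where $Q(z)=\sum_{l\le n}Q_lz^l$. The polynomial $Q$ vanishes to order $k$ at one, so $(Q_l)$ annihilates polynomials of degree less than $k$. Comparing coefficients of $\theta^k$ shows that the required coefficient has absolute value

$$2^k\Big|\sum_lQ_l\binom lk\Big|=2^k\Big|\sum_lQ_l\pi(l)\Big|.$$

The Cauchy–Schwarz inequality and Parseval's identity finish the proof.

For (b), let $l$ be the number of positive entries of $\epsilon$, and set

$$W_{n,k}(\epsilon)=\frac{\binom nk\,\pi(l)}{2^k\|\pi\|^2\binom nl}.$$

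Given $l$, the average of $\prod_{j\in J}\epsilon_j$ is $2^{|J|}\binom l{|J|}/\binom n{|J|}$ plus a polynomial in $l$ of lower degree. This gives the stated sums. The bound follows from $\sum_l|\pi(l)|\le\sqrt{n+1}\,\|\pi\|$. $\square$

### A3.6 Proof of Lemma 7

Put $\alpha=\sqrt{1-\beta^2}$ and $h=\sqrt{\alpha^2+\lambda\beta^2}$. Let $u_j=\alpha e_0+\beta v_j$, where the $v_j$ are normalized indicators of disjoint $(s-1)$-sets that avoid coordinate $0$.

Let $a$ equal $\alpha/h$ at coordinate $0$ and $\beta\sqrt\lambda/(h\sqrt{t-1})$ on these sets. Its entry at $0$ is the largest, so any $t$ entries have squared sum at most one. Thus the tensor $\mathcal T_a$ of (A10) satisfies $\bar\eta(\mathcal T_a,t)\le1$.

We have $\langle a,u_j\rangle=h$, and $\langle u_i,u_j\rangle=\alpha^2$ for $i\ne j$. The symmetric form of $\langle a,x\rangle^{m-2l}\|x\|^{2l}$ therefore equals $h^{m-2l}\alpha^{2l}$ at $(u_1,\dots,u_m)$. Consequently

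$$\mathcal T_a(u_1,\dots,u_m)=\alpha^mT_m(h/\alpha)=\tfrac12\sum_\pm(h\pm\beta\sqrt\lambda)^m.\qquad\square$$

### A3.7 Proof of Proposition 1

Write $\bar\eta=\bar\eta(\mathcal Z,s)$. Choose the sign of $\widehat{\boldsymbol\beta}$ so that $c=\langle\widehat{\boldsymbol\beta},\boldsymbol\beta\rangle\ge0$, and put $\Delta=\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|$. The number $wc^m+\mathcal Z(\widehat{\boldsymbol\beta}^m)$ is at least $-w/4$ and has absolute value at least $3w/4$, so it is positive. Optimality gives

$$w(1-c^m)\le\mathcal Z(\widehat{\boldsymbol\beta}^m)-\mathcal Z(\boldsymbol\beta^m).\tag{A11}$$

In particular $c^m\ge1/2$, and hence $1-c^m\ge m(1-c)/2=m\Delta^2/4$.

Let $v$ be the restriction of $\boldsymbol\beta$ to the support of $\widehat{\boldsymbol\beta}$. Each of the pairs $(\widehat{\boldsymbol\beta},v)$ and $(v,\boldsymbol\beta)$ has a common support of size at most $s$. Telescoping and Banach's theorem bound the right side of (A11) by

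$$m\bar\eta\big(\|\widehat{\boldsymbol\beta}-v\|+\|v-\boldsymbol\beta\|\big)\le\sqrt2\,m\bar\eta\Delta.$$

The two estimates give $\Delta\le4\sqrt2\,\bar\eta/w$. $\square$
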